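\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rel}{\tau_{\mathrm{rel}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}

\title{Convergence Rates of Blocked Gibbs Samplers\\ for Finite Gaussian Mixtures with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collapsed Gibbs sampling of a Gaussian mixture can stall on outliers, and sampling their labels as a block has been proposed as a remedy. The rates behind that proposal hold all other labels fixed. Here we calculate rates for the complete random-scan chain, under the conjugate prior and with the dimension and number of components fixed. For every data set and every covering family of blocks, the relaxation time is the exponential of a barrier height on the parameter space, up to factors polynomial in the sample size and the number of blocks. We then evaluate the barrier faced by outliers that are added to $N$ observations from a fixed Gaussian mixture. Take two components and a fixed even number of coincident outliers at distance $d$, where $N^{1/4}\ll d\ll N^{1/2}$ and neither component is strongly preferred. Their labels need $\exp\{\Theta(d^4/N)\}$ sweeps to decorrelate, and blocking them only multiplies the exponent by a fraction of missing information, which is bounded away from zero. The exponent keeps its order for blocks that omit a fixed fraction of the data, and no sampler that relabels few observations per step improves that order. Given the local posterior modes, a Metropolis move that carries other labels along with the outliers decorrelates them in a bounded number of sweeps.
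\end{abstract}

\section{Introduction}

A Bayesian mixture model is usually fit by giving each observation a latent label and sampling the labels from their conditional distributions \citep{diebolt}. The resulting Gibbs sampler is simple, but it can converge slowly \citep{celeux}. The two standard responses are to integrate out parameters and to update dependent variables in blocks \citep{lwk,robertssahu}. To decide whether a block is worth its cost, one needs the convergence rate with and without it.

Only partial answers are available for mixtures. \citet{tosh} construct data sets on which the collapsed sampler is exponentially slow. \citet{mou} prove polynomial mixing of a Metropolis algorithm for a power posterior in a symmetric two-component model. \citet{amz} compare the collapsed sampler with a non-reversible one, and \citet{jonasson} obtains sharp mixing times for single-site samplers in multinomial mixtures. Near a single mode, the rate of data augmentation is tied to that of the EM algorithm through the fraction of missing information \citep{dlr,sahuroberts,az}. \citet{agrawal} study the local modes that extreme observations create, for a one-dimensional sampler on the parameter space.

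The closest work is that of \citet{swanson}. He shows that neighboring outliers in a Gaussian mixture have labels whose correlation can approach one, and he proposes to sample them jointly. Because the complete chain is hard to analyze, he assumes that one allocation of the remaining observations has nearly all of the posterior mass, and he conditions on it. The blocked sampler then converges in one step. That assumption suits components that move apart. It fails for a fixed Gaussian mixture as the sample grows, since a positive fraction of the labels remains uncertain. It is therefore open how fast the complete chain converges, and whether blocking removes the delay that outliers cause.

We answer both questions for the conjugate model with fixed dimension and number of components. We first determine the relaxation time of any random-scan blocked sampler on any data set, up to factors polynomial in the sample size and the number of blocks. The rate depends on how well the labels left out of a block can tell two explanations of the data apart. We then add outliers to $N$ correctly specified observations and obtain an explicit exponent for the time their labels take to decorrelate. This requires the total squared size of the outliers, and their number times $\log N$, to be a small fraction of $N$. For two components and a fixed even number of coincident, balanced outliers at a distance between $N^{1/4}$ and $N^{1/2}$, the result is
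\[
\tau_{\text{blocked}}=\tau_{\text{single-site}}^{\;\gamma+o_P(1)},
\]
where $\gamma$ is the fraction of missing information about the outliers' log odds. Thus blocking removes only part of the exponent, and the remaining part appears at the very distance at which the outliers become correlated.

The paper has eight sections. Section \ref{sec:model} sets up the model, and Section \ref{sec:any} treats arbitrary data. Section \ref{sec:local} introduces the outliers and Section \ref{sec:rates} gives their rates. Section \ref{sec:drag} shows how many labels a faster sampler must move, and gives one that attains the bound. Section \ref{sec:example} works out an example and Section \ref{sec:disc} is a discussion. Proofs of the theorems are in the Supplementary Material.

\section{Collapsed Gaussian mixture model}\label{sec:model}

Let $y_1,\dots,y_n\in\mathbb R^D$ have labels $z\in[K]^n$, where $[K]=\{1,\dots,K\}$ and $K,n\ge2$. An observation and its label have joint density
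\[
f_\theta(y,k)=w_k\,\phi(y;\mu_k,\Omega_k^{-1})=\exp\{\theta\cdot t(y,k)-A(\theta)\}.
\]
The vector $t(y,k)\in\mathbb R^p$ lists $1_{k=l}$ for $l<K$, followed by the coordinates of $1_{k=l}\,y$ and the upper triangle of $1_{k=l}\,yy^T$ for $l\le K$. Hence $|t(y,k)|\le1+|y|^2$. The natural parameter $\theta$ ranges over an open convex set $\Theta$. With $\psi(\theta;y)=\log\sum_ke^{\theta\cdot t(y,k)}$, the mixture density and the label probabilities are
\[
f_\theta(y)=e^{\psi(\theta;y)-A(\theta)},\qquad q_\theta(k\,|\,y)=e^{\theta\cdot t(y,k)-\psi(\theta;y)}.
\]

The weights have a Dirichlet$(\beta,\dots,\beta)$ prior. The components have independent Gaussian inverse Wishart priors with parameters $(\mu_0,\kappa_0,\nu_0,\Sigma_0)$, where $\beta,\kappa_0>0$, $\nu_0>D-1$ and $\Sigma_0\succ0$. Write $\Pi$ for the joint posterior of parameters and labels. Its label marginal is
\begin{equation}\label{eq:post}
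\pi(z)\propto\prod_k\frac{\Gamma(\beta+n_k)\,\Gamma_D\bigl((\nu_0+n_k)/2\bigr)}{(\kappa_0+n_k)^{D/2}\,|S_k|^{(\nu_0+n_k)/2}}.
\end{equation}
Here $\Gamma_D$ is the multivariate gamma function, $n_k$ counts the labels equal to $k$, and
\[
S_k=\Sigma_0+\kappa_0(\mu_0-\bar\mu_k)(\mu_0-\bar\mu_k)^T+\sum_{z_i=k}(y_i-\bar\mu_k)(y_i-\bar\mu_k)^T,
\qquad \bar\mu_k=\frac{\kappa_0\mu_0+\sum_{z_i=k}y_i}{\kappa_0+n_k}.
\]

A \emph{scheme} is a family $\cB$ of nonempty blocks $b\subseteq[n]$ that covers $[n]$. It may depend on the data. Its sampler redraws each block from $\pi(z_b\,|\,z_{-b})$ at the times of an independent rate one Poisson process, so a unit of time is one sweep. The Dirichlet form and relaxation time are
\[
\cE(g)=\sum_{b\in\cB}\cE_b(g),\qquad
\cE_b(g)=\min_{\hat g}\sum_z\pi(z)\{g(z)-\hat g(z_{-b})\}^2,\qquad
\rel=\sup_g\frac{\Var_\pi(g)}{\cE(g)}.
\]
Restricting the supremum to functions invariant under relabeling of the components gives the \emph{relaxation time of the clustering}.

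\section{Convergence rates for arbitrary data}\label{sec:any}

Our rates are expressed through the critical depth used in simulated annealing \citep{holley}. Suppose a set of points $a$ carries energies $E(a)$ and symmetric step heights $\Phi(a,a')\ge\max\{E(a),E(a')\}$, with $\Phi(a,a)=E(a)$. The height of a finite path is its largest step height. Let $\Phi^*(a,a')$ be the infimum of the heights of paths from $a$ to $a'$. The \emph{depth} of $(E,\Phi)$ is
\begin{equation}\label{eq:depth}
H=\sup_{a,a'}\bigl[\Phi^*(a,a')-\max\{E(a),E(a')\}\bigr].
\end{equation}

In this section the points are parameters. Define the prior kernel
\[
\varpi(\theta)=\prod_kw_k^\beta|\Omega_k|^{\nu_0/2}\exp\{-\tfrac12\tr(\Sigma_0\Omega_k)-\tfrac{\kappa_0}2(\mu_k-\mu_0)^T\Omega_k(\mu_k-\mu_0)\},
\]
the energy $E(\theta)=-\log\varpi(\theta)-\sum_i\log f_\theta(y_i)$, and the step height
\begin{equation}\label{eq:height}
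\Phi(\theta,\theta')=-\log\max_{b\in\cB}\sum_{z_{-b}}\min\Bigl\{e^{-E(\theta)}\prod_{i\notin b}q_\theta(z_i|y_i),\ e^{-E(\theta')}\prod_{i\notin b}q_{\theta'}(z_i|y_i)\Bigr\}.
\end{equation}
The sum is the unnormalized Bayes error for deciding between $\theta$ and $\theta'$ from the labels outside the block.

\begin{theorem}\label{thm:any}
There is a constant $C$, depending only on $K,D,\beta,\kappa_0,\nu_0$, such that for every data set and every scheme, the depth $H$ of $(E,\Phi)$ satisfies
\[
n^{-C}|\cB|^{-1}e^{H}\le\rel\le n^{C}e^{H}.
\]
The same holds for the relaxation time of the clustering, if the step from $\theta$ to each of its relabelings is given height $E(\theta)$.
\end{theorem}

The constant does not depend on the observations, so the theorem allows outliers at any distance. Since $\Phi(\theta,\theta')\to E(\theta)$ as $\theta'\to\theta$, the depth is at most the one obtained by following $E$ along continuous paths. A block lowers it by making long steps cheap. The bound of \citet{chernoff} shows what such a step costs. With block $b$, its height is at least
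\[
sE(\theta)+(1-s)E(\theta')+\sum_{i\notin b}\bigl\{s\psi(\theta;y_i)+(1-s)\psi(\theta';y_i)-\psi(s\theta+(1-s)\theta';y_i)\bigr\}
\]
for each $s\in[0,1]$. Every label left out of the block contributes a nonnegative term.

The proof is a decomposition argument in the line of \citet{madras}, \citet{ge} and \citet{koehler}. \citet{qin} compares a chain on a mixture, in both directions, with a chain on the mixture index. What we add is a reduction to two-point testing problems, with a loss that is polynomial uniformly in the data.

\section{Localizing the posterior}\label{sec:local}

From now on $n=N+m$. The \emph{bulk} $Y_1,\dots,Y_N$ is an independent sample from $f_{\theta^*}$, where $\theta^*$ is fixed and has $K$ distinct components. The \emph{outliers} $X_1,\dots,X_m$, $m\ge1$, are arbitrary and may depend on the bulk. We write the labels as $(z,c)\in[K]^N\times[K]^m$. Call $1+|y|^2$ the \emph{size} of an observation $y$, and put
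\[
T=\sum_{j=1}^m(1+|X_j|^2),\qquad\lambda=T^2/N.
\]
For $m$ outliers at a large distance $d$, $\lambda$ is about $m^2d^4/N$.

The complete, missing and observed information matrices are
\[
J=\nabla^2A(\theta^*),\qquad M=\mathbb E\,\nabla^2\psi(\theta^*;Y_1),\qquad I=J-M.
\]
The matrix $I$ is positive definite (Lemma \ref{lem:bulk}). For $R\subseteq[N]$, the information carried by the labels in $R$ is
\[
M_R=N^{-1}\sum_{i\in R}\nabla^2\psi(\theta^*;Y_i).
\]

The global relaxation time also reflects label switching and any spurious modes. To isolate the effect of the outliers, we start the chain in equilibrium within one labeling. Put $q_i(k)=q_{\theta^*}(k|Y_i)$ and
\[
\mar_R(z)=\min_{\sigma\ne\mathrm{id}}\sum_{i\in R}\{q_i(z_i)-q_i(\sigma z_i)\},
\]
where $\sigma$ runs over permutations of $[K]$. At most one relabeling of $z$ has a positive margin. Let $\pi^+$ be $\pi$ conditioned on $\mar_{[N]}>0$. Run the unmodified sampler from $\pi^+$ and define
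\[
\rho(t)=\sup_{g,g'}\Cor\bigl(g(c^{(0)}),g'(c^{(t)})\bigr),\qquad\tau=\inf\{t:\rho(t)\le1/2\}.
\]
We call $\tau$ the \emph{decorrelation time} of the outliers. All $N+m$ labels move. Like a relaxation time, $\tau$ detects traps of small posterior probability as well as competing allocations of equal probability.

For $0<\delta\le1/2$, a \emph{$\delta$-scheme} is a scheme in which each block omits at least $\delta N$ bulk indices and each index lies in at most $\delta^{-m}$ blocks. The second condition only fixes the time scale. It permits all subsets of the outliers to be blocks.

\section{Convergence rates with outliers}\label{sec:rates}

Let $a_c$ be the log likelihood of the outliers under allocation $c$, and let $u_c$ be their scaled score:
\[
a_c=\sum_j\log f_{\theta^*}(X_j,c_j),\qquad u_c=N^{-1/2}\sum_j\{t(X_j,c_j)-\nabla A(\theta^*)\}.
\]
The energy of an allocation is
\[
E(c)=-a_c-\tfrac12u_c^TI^{-1}u_c.
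\]
Up to an additive constant it approximates $-\log\pi^+(c)$; see Lemmas \ref{lem:trunc} and \ref{lem:overlap}.

\subsection{$K=2$, coincident outliers}

Suppose $K=2$ and $X_1=\dots=X_m=x$. Put
\[
\Delta=\frac m{\sqrt N}\{t(x,1)-t(x,2)\},\qquad V=\Delta^TI^{-1}\Delta,\qquad\gamma=1-\frac{\Delta^TJ^{-1}\Delta}{\Delta^TI^{-1}\Delta}.
\]
Here $V$ is the asymptotic posterior variance, given the bulk, of the log odds $m\log\{q_\theta(1|x)/q_\theta(2|x)\}$. It has the same order as $\lambda$. The number $\gamma$ is the share of that variance which would disappear if the bulk labels were known, that is, the fraction of missing information. Call the outliers \emph{balanced} if $E(1,\dots,1)-E(2,\dots,2)=o_P(\lambda)$.

\begin{theorem}\label{thm:two}
Let $K=2$ and fix $m$. Suppose the outliers are coincident and balanced, with $N^{1/4}\ll|x|\ll N^{1/2}$. Then $\gamma$ is bounded away from $0$ and $1$, and the following hold as $N\to\infty$.
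\begin{enumerate}
\item[(a)] For the single-site sampler and even $m$, $\log\tau=\{1+o_P(1)\}V/8$.
\item[(b)] Let the blocks be the bulk singletons and all sets of $B$ outliers, where $1\le B\le m$ and $m-B$ is even. Then
\[
\log\tau=\Bigl\{1-(1-\gamma)\frac{B^2}{m^2}+o_P(1)\Bigr\}\frac V8.
\]
In particular, blocking all of the outliers gives $\log\tau=\{\gamma+o_P(1)\}V/8$.
\item[(c)] For each $\delta$ there is $\gamma_\delta>0$ such that, with probability tending to one, every $\delta$-scheme has $\log\tau\ge\gamma_\delta V$.
\end{enumerate}
\end{theorem}

The reason is that the bulk remembers where the outliers are. The outliers change the covariance of their component by an amount of order $T/N$, which tilts each of the $N$ bulk labels by the same order. Together these tilts reveal the allocation of the outliers once $\sqrt N\cdot T/N=\sqrt\lambda$ is large. A block update conditions on the bulk labels, so it returns the outliers to where they were. Part (b) includes $m=1$, so one outlier is enough to trap the chain.

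\subsection{$K\ge2$, arbitrary outliers}

For two allocations $c,c'$ and a set $R\subseteq[N]$, define
\begin{align}
V_R(c,c')&=(u_c-u_{c'})^T\{I^{-1}-(I+M_R)^{-1}\}(u_c-u_{c'}),\nonumber\\
\Phi_R(c,c')&=\max_{0\le s\le1}\bigl\{sE(c)+(1-s)E(c')+\tfrac12s(1-s)V_R(c,c')\bigr\}.\label{eq:phiR}
\end{align}
Let $\Phi(c,c')$ be the minimum of $\Phi_{[N]\setminus b}(c,c')$ over the blocks $b$ that contain every outlier on which $c$ and $c'$ differ. It is infinite if there is no such block. Let $H_\cB$ be the depth \eqref{eq:depth} of $(E,\Phi)$ on $[K]^m$.

\begin{theorem}\label{thm:main}
Fix $\theta^*$, the prior, $\eta>0$ and $0<\delta\le1/2$. There are $\varepsilon>0$ and $C$ such that, for all large $N$, the following holds with probability at least $1-\eta$ over the bulk. For every set of outliers with
\begin{equation}\label{eq:size}
T+m\log N\le\varepsilon N,
\end{equation}
and for every $\delta$-scheme $\cB$,
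\[
|\log\tau-H_\cB|\le\eta\lambda+Cm.
\]
Moreover $0\le H_\cB\le C\lambda$.
\end{theorem}

A fixed number of outliers within distance $O(N^{1/4})$ therefore decorrelates in $O_P(1)$ sweeps with no blocking at all. Theorem \ref{thm:two} shows that this range cannot be extended in general, with or without blocking.

Formula \eqref{eq:phiR} separates the two effects of a block. Including outliers permits new steps between allocations. Including bulk labels reduces $M_R$ and lowers the steps. If $M_R$ is set to zero, a block of all the outliers has depth zero, in agreement with the conditional calculation of \citet{swanson}.

\section{Moving the bulk with the outliers}\label{sec:drag}

One might hope to avoid the remaining barrier with Metropolis steps, a fixed scan order, blocks chosen from the current state, or non-reversible dynamics. The next result covers all of these, provided that each step is local.

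Consider a discrete-time Markov chain, possibly time-inhomogeneous or with auxiliary variables, whose steps preserve a law with label marginal $\pi$. Start it from that law conditioned on $\mar_{[N]}>0$, and count $\tau$ in steps. Let $H_*$ be $H_\cB$ for the scheme made of the bulk singletons and the block of all outliers.

\begin{theorem}\label{thm:local}
Fix $\theta^*$, the prior and $\eta>0$. There are $\varepsilon>0$ and $C$ such that, for large $N$ and with probability at least $1-\eta$, the following holds for all outliers satisfying \eqref{eq:size}. If the bulk observations relabeled in one step always have total size at most $\varepsilon T$, then
\[
\log\tau\ge H_*-\eta\lambda-Cm.
\]
There is no restriction on how the outlier labels move.
\end{theorem}

Blocking the outliers thus attains the best exponent among local samplers, apart from the cost of a sweep. To do better, a step must relabel bulk observations whose total size is comparable to that of the outliers. This is also enough.

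Let $\Pi(\theta,c)$ be the posterior density with the bulk labels summed out. Let $\hat\theta_c$ be its maximizer in a small fixed ball around $\theta^*$, which the proof shows to be the unique local mode there. Let $\hat w_c\propto\Pi(\hat\theta_c,c)$ be probabilities. For a constant $C_1$, the \emph{dragging move} from $(z,c)$ is as follows.

\begin{enumerate}
\item[Step 1] Draw $\theta$ from $\Pi(\theta\,|\,z,c)$ and $c'$ from $\hat w$. Put $\theta'=\theta+\hat\theta_{c'}-\hat\theta_c$, and reject if $\theta'\notin\Theta$.
\item[Step 2] Independently for each $i$, draw $z_i'$ given $z_i$ from the maximal coupling, with independent residuals, of $q_\theta(\cdot|Y_i)$ and $q_{\theta'}(\cdot|Y_i)$.
\item[Step 3] Reject if the bulk observations with $z_i'\ne z_i$ have total size above $C_1T$.
\item[Step 4] Accept $(z',c')$ with probability $\min\{1,\ \Pi(\theta',c')\hat w_c/(\Pi(\theta,c)\hat w_{c'})\}$.
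\end{enumerate}

The move combines mode jumping \citep{tjelmeland} with a joint update of parameters and latent variables, as in \citet{knorr} and \citet{neal}. It uses $O(n)$ density evaluations once the $K^m$ modes have been computed.

\begin{theorem}\label{thm:drag}
The dragging move is reversible for $\pi$. Add it at rate one to the single-site sampler, with $C_1$ sufficiently large. For each $\eta>0$ there are $\varepsilon>0$ and $C$ such that, for large $N$ and with probability at least $1-\eta$, $\tau\le C$ for all outliers satisfying \eqref{eq:size}.
\end{theorem}

\section{Two components with a common covariance}\label{sec:example}

Suppose the true mixture has equal weights, a common covariance and means $\pm\mu$. The fitted model still has two unknown covariances. Place a fixed number $m$ of outliers at $x$.

Balance then needs no tuning when $|x|\gg N^{1/3}$. Put
\[
P_k(x)=\{t(x,k)-\nabla A(\theta^*)\}^TI^{-1}\{t(x,k)-\nabla A(\theta^*)\}.
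\]
This polynomial has degree four and does not depend on the parametrization. Negating the data and swapping the labels fixes $\theta^*$, so $P_2(x)=P_1(-x)$ and $P_1-P_2$ has degree at most three. The log odds at $\theta^*$ are linear in $x$. Hence
\[
E(1,\dots,1)-E(2,\dots,2)=O(|x|+|x|^3/N)=o(\lambda).
\]
Theorem \ref{thm:two} therefore applies in every direction and every dimension when $N^{1/3}\ll|x|\ll N^{1/2}$. One of the two allocations may be improbable, but both are traps.

For explicit constants, take $D\ge2$, identity covariance, means $\pm ae_1$ and $x=de_2$, with $N^{1/4}\ll d\ll N^{1/2}$. Reflection in the first coordinate shows that the outliers are balanced. Use weights, means and precision entries as coordinates, and write the $(2,2)$ entries of $\Omega_1$ and $\Omega_2$ as $\omega-\vartheta$ and $\omega+\vartheta$. The gradient of the log odds of one outlier is $d^2$ in the coordinate $\vartheta$, up to an error $O(d)$ in all coordinates.

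The complete score for $\vartheta$ is $\pm(y_2^2-1)/2$, with the sign given by the label. The observed score is $\tanh(ay_1)(y_2^2-1)/2$. Each is orthogonal to the other scores of its kind. Indeed, the score for $\omega$ is $-(y_2^2-1)/2$, the sign and $\tanh(ay_1)$ have mean zero, and all remaining scores have degree at most one in $y_2$. Thus $J_{\vartheta\vartheta}=1/2$ and $I_{\vartheta\vartheta}=(1-\gamma_a)/2$, where
\[
\gamma_a=\mathbb E\,\mathrm{sech}^2(a^2+aZ),\qquad Z\sim\mathcal N(0,1).
\]
For even $m$, Theorem \ref{thm:two} gives, in probability,
\[
\log\tau_{\text{single-site}}\sim\frac{1}{1-\gamma_a}\,\frac{m^2d^4}{4N},\qquad
\log\tau_{\text{blocked}}\sim\frac{\gamma_a}{1-\gamma_a}\,\frac{m^2d^4}{4N}.
\]
For means two standard deviations apart, $\gamma_1\approx0.45$, so blocking replaces the decorrelation time by roughly its square root. As $a\to0$ we have $\gamma_a\to1$, and blocking removes a vanishing share of the exponent.

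\section{Discussion}\label{sec:disc}

We have shown that the rate of a blocked sampler is set by the information in the labels it leaves fixed. A single bulk label says very little about an outlier, so inspecting pairs of labels does not reveal the barrier that survives blocking. Its source is the combined information of the whole bulk.

The results have limits. Theorem \ref{thm:any} holds for all data, but its polynomial has a degree that grows with $K$ and $D$, and the depth must still be evaluated. Theorems \ref{thm:two} to \ref{thm:drag} assume a correctly specified bulk, outliers satisfying \eqref{eq:size}, and a start in equilibrium within one labeling. They do not address finding the main mode. Theorem \ref{thm:main} identifies the leading exponent when $H_\cB$ has order $\lambda$ and $\lambda\gg m$, which excludes many mild outliers. Finally, the dragging move needs all $K^m$ local modes, so it suits small sets of outliers.

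\clearpage
\begin{center}\textbf{\large Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We use three standard results.
\begin{itemize}
\item \citet{es}: under a product measure, $\Var(g)\le\sum_{b\in\cB}\mathbb E\Var(g\,|\,z_{-b})$ whenever $\cB$ covers the indices.
\item \citet{bl}: if a density on a convex set is proportional to $e^{-U}$ with $\nabla^2U\succeq G\succ0$, then $\Var(F)\le\mathbb E[\nabla F^TG^{-1}\nabla F]$. In particular its covariance is at most $G^{-1}$.
\item \citet{schwartz}, in the exponential form given by its proof \citep[Section 6.4]{gv}: suppose the prior charges every Kullback--Leibler neighborhood of the true density. Then for each weak neighborhood there is $a>0$ such that, almost surely, the posterior mass outside it is eventually at most $e^{-aN}$.
\end{itemize}

\section{Arbitrary data}

\begin{lemma}\label{lem:dec}
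Let $\pi$ be any positive probability on $[K]^n$, let $\cB$ be a scheme and let $L\ge2$. Let $(\omega_a)$ be a family of nonzero measures, and write $g_a$ for the mean of $g$ under normalized $\omega_a$. Suppose that
\begin{enumerate}
\item[(i)] $\omega_a\le L\pi$ for every $a$;
\item[(ii)] $\pi\le L\sum_{a\in\cG}\omega_a$ for some set $\cG$ of at most $L$ indices;
\item[(iii)] $\int(g-g_a)^2d\omega_a\le L\,\cE(g)$ for every $a$ and $g$.
\end{enumerate}
Put $O_b(a,a')=\sum_{z_{-b}}\min\{\omega_a(z_{-b}),\omega_{a'}(z_{-b})\}$. Let $H$ be the depth for $E(a)=-\log\omega_a([K]^n)$ and $\Phi=-\log\max_bO_b$. Then
\[
L^{-C}|\cB|^{-1}e^H\le\rel\le L^Ce^H,
\]
where $C$ depends only on $K$. If $\pi$ and the family are invariant under relabeling, the same holds for invariant functions, with steps of height $E(a)$ from $a$ to its relabelings.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $\cE(g)=1$ and $\hat g=\mathbb E_\pi[g\,|\,z_{-b}]$. By (i) and (iii), $\int(\hat g-g_a)^2d\omega_a\le4L$. Integrate $(g_a-g_{a'})^2\le2(\hat g-g_a)^2+2(\hat g-g_{a'})^2$ against the minimum of the two marginals of $z_{-b}$. This gives
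\begin{equation}\label{eq:step}
|g_a-g_{a'}|\le4\sqrt L\,e^{\Phi(a,a')/2}.
\end{equation}
For invariant $g$, a relabeling step does not change $g_a$, so \eqref{eq:step} holds for those steps too.

By (i) and (ii), $\omega_a\le L^2\sum_{a'\in\cG}\min(\omega_a,\omega_{a'})$. Taking marginals only increases an overlap. Hence every $a$ has some $a'\in\cG$ with $\Phi(a,a')\le E(a)+3\log L$.

Consider a path of height at most $u$, and put $v=4L^2e^{u/2}$. Consecutive means along it differ by at most $v$, and each is within $v$ of one of the numbers $g_{a'}$, $a'\in\cG$. The interval between the first and last means is therefore covered by $L$ intervals of length $4v$. Its length is at most $16L^3e^{u/2}$, however long the path is.

Let $a_*$ minimize $E$ on $\cG$. For $a\in\cG$ we have $\Phi^*(a,a_*)\le H+E(a)$, and so
\[
\Var_\pi(g)\le L\sum_{a\in\cG}\Bigl\{\int(g-g_a)^2d\omega_a+e^{-E(a)}(g_a-g_{a_*})^2\Bigr\}\le257L^8e^H.
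\]

\emph{Lower bound.} Always $\rel\ge|\cB|^{-1}$. Suppose $0\le H'<H$, and choose $a,a'$ with
\[
\Phi^*(a,a')>u:=H'+\max\{E(a),E(a')\}.
\]
After multiplying $L$ by $2K!$, we may assume that $\cG$ contains $a$ and $a'$. In the invariant case we may also assume that it is closed under relabeling.

Let $\cS$ be the set of indices reachable from $a$ by a path of height at most $u$. Then $a'\notin\cS$, and all overlaps between $\cS$ and its complement are at most $e^{-u}$. Let $\omega^1$ and $\omega^2$ be the sums of the measures indexed by $\cG\cap\cS$ and $\cG\setminus\cS$. Put $F=\{z:\omega^1(z)\ge\omega^2(z)\}$, which is an invariant set in the invariant case.

We have $\pi\le2L\omega^1$ on $F$ and $\pi\le2L\omega^2$ off $F$. Therefore
\[
\cE_b(1_F)\le\sum_{z_{-b}}\min\{\pi(F,z_{-b}),\pi(F^c,z_{-b})\}\le2L^3e^{-u}.
\]
Also $\omega^1(F^c)+\omega^2(F)=\sum_z\min(\omega^1,\omega^2)\le L^2e^{-u}$. By (i),
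\[
L\pi(F)\ge\omega_a(F)\ge e^{-u}(e^{H'}-L^2),
\]
and the same holds for $F^c$, using $a'$. If $e^{H'}\ge2L^2$, it follows that $\Var_\pi(1_F)/\cE(1_F)\ge e^{H'}/(8L^4|\cB|)$. Otherwise the bound $\rel\ge|\cB|^{-1}$ suffices. Let $H'\uparrow H$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:any}]
Up to a constant factor, $\varpi(\theta)\prod_if_\theta(y_i,z_i)$ equals
\[
\Upsilon(\theta,z)=\prod_kw_k^{\beta+n_k}|\Omega_k|^{(\nu_0+n_k)/2}\exp\{-\tfrac12\tr(\hat\Omega_k\hat S_k)\}.
\]
Here $\hat\Omega_k=(-\mu_k,\Id)^T\Omega_k(-\mu_k,\Id)\succeq0$ and, writing $\hat y=(1,y^T)^T$,
\[
\hat S_k=\mathrm{diag}(0,\Sigma_0)+\kappa_0\hat\mu_0\hat\mu_0^T+\sum_{z_i=k}\hat y_i\hat y_i^T.
\]
The maximizer $\theta(z)$ has $w_k\propto\beta+n_k$, $\mu_k=\bar\mu_k$ and $\Omega_k=(\nu_0+n_k)S_k^{-1}$. At that point $\tr(\hat\Omega_k\hat S_k)=D(\nu_0+n_k)$. Since $\sum_kn_k=n$, the maximum is proportional to
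\[
\prod_k(\beta+n_k)^{\beta+n_k}(\nu_0+n_k)^{D(\nu_0+n_k)/2}|S_k|^{-(\nu_0+n_k)/2}.
\]
Compare this with \eqref{eq:post} by Stirling's formula. The determinants cancel, so for some $Z$ not depending on $z$,
\begin{equation}\label{eq:stirling}
n^{-C}\pi(z)\le Z^{-1}\max_\theta\Upsilon(\theta,z)\le n^C\pi(z).
\end{equation}
Take $\omega_\theta=\Upsilon(\theta,\cdot)/Z$ in Lemma \ref{lem:dec}. Its energies and heights are those of Section \ref{sec:any}, up to a common additive constant. Condition (i) with $L=n^C$ follows from \eqref{eq:stirling}. Since $\omega_\theta$ is a multiple of a product measure, (iii) follows from (i) and the Efron--Stein inequality.

For (ii) we use a basis of maximal volume, as in \citet{awerbuch}. Each $\hat S_k$ is a sum of terms $vv^T$ over a spanning subset of a fixed list of $n+D+1$ vectors. From that subset choose the $D+1$ vectors whose matrix $\mathsf V_k$ has the largest absolute determinant. By Cramer's rule, each vector of the subset has coordinates in $[-1,1]$ in this basis. Thus $G_k=\mathsf V_k^{-1}\hat S_k\mathsf V_k^{-T}$ satisfies $G_k\succeq\Id$ and has entries bounded by $n+D+1$.

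Define the type of $z$ to record, for each $k$, the count $n_k$, the basis $\mathsf V_k$, and the entries of $G_k$ rounded down to multiples of $1/\{n(D+1)\}$. There are at most $n^C$ types. If $z$ and $z'$ have the same type, then $\|G_k-G_k'\|\le1/n$. Hence, for every $\theta$,
\[
|\tr\{\hat\Omega_k(\hat S_k-\hat S_k')\}|\le n^{-1}\tr(\hat\Omega_k\mathsf V_k\mathsf V_k^T)\le n^{-1}\min\{\tr(\hat\Omega_k\hat S_k),\tr(\hat\Omega_k\hat S_k')\}.
\]
It follows that $|\log\Upsilon(\theta,z)-\log\Upsilon(\theta,z')|\le C$ at both $\theta(z)$ and $\theta(z')$. Therefore
\[
\Upsilon(\theta(z'),z)\ge e^{-C}\Upsilon(\theta(z'),z')\ge e^{-C}\Upsilon(\theta(z),z')\ge e^{-2C}\Upsilon(\theta(z),z).
\]
Let $\cG$ contain $\theta(z')$ for one $z'$ of each type. With \eqref{eq:stirling} this proves (ii), and Lemma \ref{lem:dec} gives both statements.
\end{proof}

\section{Preparations for the outlier results}

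In the rest of the paper, $C_0$ denotes constants depending only on $\theta^*$ and the prior. Given $\eta$ and $\delta$, we choose in turn a small tolerance $\xi$, a small radius $r$ and a small $\varepsilon$, and then take $N$ large. Constants $C$ may depend on $\eta,\delta,\xi,r$. They do not depend on $\varepsilon$, $N$, the outliers or the scheme. We assume \eqref{eq:size}, so that
\[
m\le T\le\varepsilon N,\qquad\lambda\le\varepsilon T,\qquad|u_c|\le C_0\sqrt\lambda\le C_0\varepsilon\sqrt N.
\]
Let $\Theta_r$ be the ball of radius $r$ around $\theta^*$. For small $r$ it lies in $\Theta$ and its relabelings are disjoint. Put $\ell(\theta)=\sum_i\log f_\theta(Y_i)$. Let $\cV$ be the span of all vectors $t(y,k)-t(y,l)$, and let $P_\cV$ be the orthogonal projection onto it.

\begin{lemma}\label{lem:bulk}
The matrix $I$ is positive definite. There is $\kappa=\kappa(\delta,\theta^*)>0$ such that, for large $N$ and with probability at least $1-\eta/2$,
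\begin{enumerate}
\item[(a)] $|\nabla\ell(\theta^*)|\le C\sqrt N$, $\ \sum_i(1+|Y_i|^2)^3\le C_0N$ and $\|M_{[N]}-M\|\le\xi/2$;
\item[(b)] whenever $|R|\ge\delta N$ and $\sigma\ne\mathrm{id}$, we have $\sum_{i\in R}|q_i-q_i\circ\sigma|^2\ge\kappa N$ and $M_R\succeq\kappa P_\cV$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the law of total variance, $I$ is the covariance of $\sum_kq_{\theta^*}(k|Y)t(Y,k)$. If $v^TIv=0$, then for some constant $a$,
\[
\sum_kf_{\theta^*}(y,k)\{v\cdot t(y,k)-a\}=0\quad\text{for all }y.
\]
Along a generic ray, the log densities of any two components differ by a nonconstant polynomial. Comparing growth at infinity shows that each polynomial $v\cdot t(y,k)-a$ vanishes. Since $t(0,K)=0$, we get $a=0$ and then $v=0$.

Part (a) follows from Chebyshev's inequality and the law of large numbers.

For (b), suppose $\chi\ge0$ and $\mathbb P\{\chi(Y)>0\}>1-\delta/2$. For some $a>0$, with probability tending to one, fewer than $\delta N/2$ indices have $\chi(Y_i)<a$. Then $\sum_{i\in R}\chi(Y_i)\ge a\delta N/2$ for every $R$ with $|R|\ge\delta N$. This proves the first claim, because the numbers $q_i(k)$, $k\in[K]$, are almost surely distinct.

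For a unit vector $v\in\cV$, some $v\cdot\{t(y,k)-t(y,l)\}$ is a nonzero polynomial. Hence $v^T\nabla^2\psi(\theta^*;Y)v>0$ almost surely. Take $\chi$ to be the infimum of this quadratic form over a small enough neighborhood of $v$, and cover the unit sphere of $\cV$ by finitely many such neighborhoods. Since the range of $M_R$ lies in $\cV$, the second claim follows.
\end{proof}

Let $\bar\pi$ be $\Pi$ conditioned on $\theta\in\Theta_r$. We use the same symbol for its marginals. A bar on $\cE$, $\rel$ or $\rho$ refers to the sampler with target $\bar\pi$, run in stationarity.

\begin{lemma}\label{lem:trunc}
Outside a further event of vanishing probability, which depends only on the bulk, the following hold for some $\zeta=e^{-N/C}$.
\begin{enumerate}
\item[(a)] With $\Pi$-probability at least $1-\zeta$, some relabeling of $\theta$ lies in $\Theta_{r/2}$.
\item[(b)] If $|R|\ge\delta N$, then $\bar\pi(\mar_R<\kappa N/4)\le\zeta$ and $\|K!\,\Pi\,1\{\mar_R>0\}-\bar\pi\|_1\le\zeta$.
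\item[(c)] Every allocation has $\bar\pi(c)\ge e^{-CT}$. Given $C'$, if $\varepsilon$ is small enough, then every $\delta$-scheme has $|\rho(t)-\bar\rho(t)|\le1/10$ for all $t\le e^{C'T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose a sequence of $K$-component mixtures converges weakly to $f_{\theta^*}$. Pass to a subsequence on which the weights converge. The components with positive limiting weight are tight, so along a further subsequence they converge to Gaussians. These are nondegenerate because the limit has a density. By identifiability \citep{ys}, they are exactly the $K$ true components. Hence, throughout some weak neighborhood of $f_{\theta^*}$, a relabeling of $\theta$ lies in $\Theta_{r/2}$.

Kullback--Leibler divergence is continuous at $\theta^*$, so Schwartz's theorem applies. The posterior $\Pi_N$ based on the bulk alone thus gives mass at most $e^{-N/C}$ to the exceptional set $F$ in (a).

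Now $\Pi$ is $\Pi_N$ reweighted by $\prod_jf_\theta(X_j)$. This weight is at least $e^{-CT}$ on $\Theta_r$, and its square is at most $\max_k|\Omega_k|^m$ everywhere. Given the bulk labels, $\Omega_k$ is Wishart under $\Pi_N$, with scale at most $\Sigma_0^{-1}$. So $|\Omega_k|$ is at most a constant times a product of $D$ independent chi-squared variables, each with at most $\nu_0+N$ degrees of freedom. Hence $\int|\Omega_k|^md\Pi_N\le(CN)^{Dm}$. By the Cauchy--Schwarz inequality,
\[
\Pi(F)\le\exp\{-N/C+C(T+m\log N)\},
\]
which proves (a) for small $\varepsilon$.

(b) Given $\theta$, the labels are independent. At $\theta^*$, each sum in the definition of $\mar_R$ has mean $\frac12\sum_{i\in R}|q_i-q_i\circ\sigma|^2\ge\kappa N/2$. We also have
\begin{equation}\label{eq:lip}
\|q_\theta(\cdot|y)-q_{\theta'}(\cdot|y)\|_1\le2|\theta-\theta'|(1+|y|^2),
\end{equation}
so the mean changes by at most $C_0rN\le\kappa N/8$ on $\Theta_r$. Hoeffding's inequality gives the first claim. Under each nontrivial relabeling of $\bar\pi$, the event $\mar_R>0$ therefore has exponentially small probability. By (a) and symmetry, $\Pi$ is exponentially close to the average of the $K!$ relabelings of $\bar\pi$. This gives the second claim.

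(c) The first claim holds because $q_\theta(k|x)\ge e^{-C(1+|x|^2)}$ on $\Theta_r$.

Fix a block $b$ and put $R=[N]\setminus b$. The true update of $b$ preserves the measure $\pi\,1\{\mar_R>0\}$, since it does not change $z_R$. By (b), it moves $\bar\pi$ by at most $2\zeta$ in $L^1$. Equivalently, the conditional laws of the block under $\pi$ and $\bar\pi$ differ by at most $2\zeta$ on $\bar\pi$-average. Also $\|\pi^+-\bar\pi\|_1\le C\zeta$. Using common clocks and the stationarity of the second chain, we can couple the two samplers to agree until time $t$, except with probability $C\zeta(1+|\cB|t)$. Here $|\cB|\le n\delta^{-m}$.

The maximal correlation of a pair with joint law $P$ and marginals $P_0,P_t$ is the second singular value of the matrix $P(c,c')/\sqrt{P_0(c)P_t(c')}$. There are $K^m$ allocations, each of probability at least $e^{-CT}$. For $t\le e^{C'T}$, the matrices of the two samplers therefore differ in norm by at most $\zeta Ne^{(C+C')T}$. This is below $1/10$ for small $\varepsilon$ and large $N$.
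\end{proof}

We work on the events of these two lemmas. Write $\theta=\theta^*+h/\sqrt N$ with $|h|\le r\sqrt N$. Under $\bar\pi$, the pair $(h,c)$ has density $Z^{-1}\exp\{a_c+h\cdot u_c-U(h)\}$, where
\[
U(h)=\ell(\theta^*)-\ell(\theta)+\log\frac{p_0(\theta^*)}{p_0(\theta)}+m\{A(\theta)-A(\theta^*)-(\theta-\theta^*)\cdot\nabla A(\theta^*)\}
\]
and $p_0$ is the smooth, positive prior density. Given $(h,c)$, the labels $z_R$ have law $Q_R(z_R)e^{h\cdot W-\Lambda_R(h)}$, where $\Lambda_R$ normalizes and
\[
Q_R(z_R)=\prod_{i\in R}q_i(z_i),\qquad W=N^{-1/2}\sum_{i\in R}\{t(Y_i,z_i)-\nabla\psi(\theta^*;Y_i)\}.
\]
The functions $U$, $\Lambda_R$ and $\nabla\Lambda_R$ vanish at zero. The third derivatives of $\psi(\cdot;y)$ are bounded by $C_0(1+|y|^2)^3$. For small $r$ and $\varepsilon$, Lemma \ref{lem:bulk}(a) therefore gives, for all $R$ and throughout the ball,
\begin{equation}\label{eq:hess}
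|\nabla U(0)|\le C,\qquad\|\nabla^2U-I\|\le\xi,\qquad\|\nabla^2\Lambda_R-M_R\|\le\xi.
\end{equation}
Note also that $\|M_R\|\le C_0$.

\begin{lemma}\label{lem:poincare}
For every scheme and every function $g$ of the labels, $\mathbb E_{\bar\pi}\Var_{\bar\pi}(g\,|\,c)\le C_0\,\bar\cE(g)$.
\end{lemma}

\begin{proof}
Fix $c$, take $R=[N]$ and put $F(h)=\mathbb E[g\,|\,h,c]$. Then $\nabla F=\mathrm{Cov}(g,W\,|\,h,c)$. By \eqref{eq:hess} the conditional covariance of $W$ is bounded, so $|\nabla F|^2\le C_0\Var(g\,|\,h,c)$. The law of $h$ given $c$ is strongly log-concave. The Brascamp--Lieb inequality gives
\[
\Var(g\,|\,c)=\mathbb E[\Var(g\,|\,h,c)\,|\,c]+\Var(F\,|\,c)\le C_0\,\mathbb E[\Var(g\,|\,h,c)\,|\,c].
\]
Let $\hat g_b$ be the $\bar\pi$-conditional mean of $g$ given the labels outside $b$. The bulk labels are independent given $(h,c)$. By the Efron--Stein inequality, $\Var(g\,|\,h,c)\le\sum_b\mathbb E[(g-\hat g_b)^2\,|\,h,c]$. Average over $(h,c)$.
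\end{proof}

Below, $\err$ denotes any quantity bounded in absolute value by $C_0\xi\lambda+C$.

\begin{lemma}\label{lem:overlap}
For all allocations $c,c'$ and all $R\subseteq[N]$,
\[
-\log\sum_{z_R}\min\{\bar\pi(z_R,c),\bar\pi(z_R,c')\}=\log Z+\Phi_R(c,c')+\err.
\]
In particular, $-\log\bar\pi(c)=\log Z+E(c)+\err$.
\end{lemma}

\begin{proof}
Put $G=(I+M_R)^{-1}$ and
\[
F_R(v)=\log\int_{|h|\le r\sqrt N}e^{h\cdot v-U(h)-\Lambda_R(h)}\,dh.
\]
We have the exact identities
\begin{equation}\label{eq:exact}
Z\bar\pi(z_R,c)=Q_R(z_R)\,e^{a_c+F_R(u_c+W)},\qquad\sum_{z_R}Q_R(z_R)\,e^{F_R(v+W)}=e^{F_\emptyset(v)}.
\end{equation}
The Hessian of $F_R$ is a covariance. By \eqref{eq:hess} and the Brascamp--Lieb inequality,
\begin{equation}\label{eq:Fhess}
0\preceq\nabla^2F_R\preceq G+C_0\xi\,\Id\quad\text{on all of }\mathbb R^p.
\end{equation}
Also by \eqref{eq:hess}, $U+\Lambda_R$ is within $2\xi|h|^2+C$ of $\frac12h^TG^{-1}h$. Bound the integral above by a Gaussian integral over $\mathbb R^p$, and below by the integral over the unit ball around $Gv$. This gives
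\begin{equation}\label{eq:laplace}
F_R(v)=\tfrac12v^TGv+\err\quad\text{for }|v|\le C_0\sqrt\lambda+C.
\end{equation}
For such $v$, that unit ball lies in the domain when $\varepsilon$ is small and $N$ is large.

Write $\Delta=u_c-u_{c'}$, $u_s=su_c+(1-s)u_{c'}$ and $a_s=sa_c+(1-s)a_{c'}$. Abbreviate $V_R=V_R(c,c')$, and let $\varphi(s)$ be the expression maximized in \eqref{eq:phiR}. Let $O$ be $Z$ times the overlap in the statement.

\emph{Upper bound on $O$.} A minimum is at most any weighted geometric mean. By \eqref{eq:Fhess},
\[
sF_R(u_c+W)+(1-s)F_R(u_{c'}+W)\le F_R(u_s+W)+\tfrac12s(1-s)\Delta^TG\Delta+\err.
\]
Sum over $z_R$ with \eqref{eq:exact}, and apply \eqref{eq:laplace} to $F_\emptyset$. For every $s\in[0,1]$,
\[
\log O\le a_s+\tfrac12u_s^TI^{-1}u_s+\tfrac12s(1-s)\Delta^TG\Delta+\err=-\varphi(s)+\err.
\]

\emph{Lower bound on $O$.} Let $s$ maximize $\varphi$. Draw $h$ from the density on the ball proportional to $e^{-U_s}$, where $U_s(h)=U(h)-h\cdot u_s$. Then draw $z_R$ given $h$ as before. The law of $z_R$ is
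\[
P_s(z_R)=Q_R(z_R)\,e^{F_R(u_s+W)-F_\emptyset(u_s)}.
\]
The point $h_0=I^{-1}u_s$ lies in the ball, and $|\nabla U_s(h_0)|\le C+\xi|h_0|$. The divergence theorem gives $\mathbb E[(h-h_0)\cdot\nabla U_s(h)]\le p$, because $h-h_0$ points outward on the boundary. By strong convexity,
\[
\mathbb E|h-h_0|^2\le C_0\{1+|\nabla U_s(h_0)|^2\}\le C_0\xi^2\lambda+C.
\]
Given $h$, the vector $W$ has mean $\nabla\Lambda_R(h)$ and bounded covariance. By \eqref{eq:hess} and Markov's inequality, with $P_s$-probability at least $1/2$,
\[
|W-M_Rh_0|\le C_0\xi\sqrt\lambda+C.
\]
On this event put $v=u_s+W$. Since $G(u_s+M_Rh_0)=h_0$, we have $\Delta^TGv=\Delta^TI^{-1}u_s+\err$. Also $u_c+W=v+(1-s)\Delta$. So \eqref{eq:exact} and \eqref{eq:laplace} give
\begin{align*}
\log\frac{Z\bar\pi(z_R,c)}{P_s(z_R)}&=a_c+\tfrac12u_s^TI^{-1}u_s+(1-s)\Delta^TI^{-1}u_s+\tfrac12(1-s)^2\Delta^TG\Delta+\err\\
&=-E(c)-\tfrac12(1-s)^2V_R+\err.
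\end{align*}
The corresponding expression for $c'$ is $-E(c')-\frac12s^2V_R+\err$. Direct calculation shows that
\[
E(c)+\tfrac12(1-s)^2V_R=\varphi(s)+(1-s)\varphi'(s),\qquad E(c')+\tfrac12s^2V_R=\varphi(s)-s\varphi'(s).
\]
At a maximizer over $[0,1]$, both are at most $\varphi(s)$. Summing over the event gives $\log O\ge-\varphi(s)+\err$.
\end{proof}

\section{Proofs of the outlier results}

We prove the general rate first and deduce Theorem \ref{thm:two} from it.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The function $-a_c$ is a sum over outliers, so single-label changes lead monotonically from any allocation to a minimizer. Every such change is a permitted step. Since $E(c)+a_c$ and $V_R(c,c')$ are bounded by $C_0\lambda$, we have $0\le H_\cB\le C_0\lambda$.

Apply Lemma \ref{lem:dec} to $\bar\pi$, taking $\omega_c$ to be its restriction to the outlier allocation $c$. By Lemma \ref{lem:poincare}, the conditions hold with $L=\max(K^m,C_0)$. The overlap $O_b(c,c')$ vanishes unless $b$ contains every outlier on which $c$ and $c'$ differ. In that case it is the overlap of Lemma \ref{lem:overlap} with $R=[N]\setminus b$. The resulting depth $\bar H$ thus satisfies $\bar H=H_\cB+\err$, and
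\[
\bar\tau_{\mathrm{rel}}\le e^{\bar H+Cm}\le e^{CT}.
\]
Since $\bar\rho(t)\le e^{-t/\bar\tau_{\mathrm{rel}}}$, Lemma \ref{lem:trunc}(c) gives $\tau\le2\bar\tau_{\mathrm{rel}}$.

For the lower bound, choose $c\ne c'$ attaining $\bar H$, and let $u$ be their least path height in Lemma \ref{lem:dec}. Let $\cS$ consist of $c$ and the allocations reachable from it by paths of height below $u$. Then $c'\notin\cS$, and
\begin{equation}\label{eq:cut}
\min\{\bar\pi(\cS),\bar\pi(\cS^c)\}\ge e^{\bar H-u},\qquad O_b\le e^{-u}\ \text{ on }\cS\times\cS^c.
\end{equation}
Only blocks containing an outlier contribute to $\bar\cE(1_\cS)$, and there are at most $m\delta^{-m}$ of them. Each contributes at most $K^{2m}e^{-u}$. Hence
\[
t_0:=\Var_{\bar\pi}(1_\cS)/\bar\cE(1_\cS)\ge e^{\bar H-Cm}.
\]
By the spectral theorem, the autocorrelation of $1_\cS$ at lag $t$ is at least $1-t/t_0$. As $t_0\le\bar\tau_{\mathrm{rel}}$, Lemma \ref{lem:trunc}(c) gives $\rho(t)>1/2$ for $t\le t_0/4$. Thus $|\log\tau-H_\cB|\le C_0\xi\lambda+Cm$. Choose $\xi\le\eta/C_0$.
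\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:two}]
We have $\lambda\to\infty$, $T=o(N)$ and $V\asymp\lambda$. Since $\eta$ in Theorem \ref{thm:main} is arbitrary, $\log\tau=H_\cB+o_P(V)$ uniformly over $\delta$-schemes. The schemes in (a) and (b) are $1/2$-schemes.

We first show that, for some $\gamma'\in(0,1)$ depending on $\kappa$,
\begin{equation}\label{eq:positive}
v^T\{I^{-1}-(I+\kappa P_\cV)^{-1}\}v\ge\gamma'\,v^TI^{-1}v\qquad(v\in\cV).
\end{equation}
We have $v^T(I+\kappa P_\cV)^{-1}v=\max_h\{2h\cdot v-h^TIh-\kappa|P_\cV h|^2\}$. So the left side of \eqref{eq:positive} vanishes only if $P_\cV I^{-1}v=0$. For $v\in\cV$ this forces $v^TI^{-1}v=0$, and hence $v=0$. Compactness gives \eqref{eq:positive}. Now $\Delta\in\cV$, and $M\succeq\kappa P_\cV$ by Lemma \ref{lem:bulk}(b) in the limit. Thus $\gamma\ge\gamma'$. It is bounded away from one because $J^{-1}\succ0$.

In what follows we drop terms that are $o_P(V)$ and a common additive constant. Suppose a fraction $\alpha$ of the outliers has label 1. The energy is quadratic in $\alpha$ with second derivative $-V$, so by balance it is $e(\alpha)=V\alpha(1-\alpha)/2$.

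In (a) and (b), every block containing an outlier has $R=[N]$, and $M_{[N]}\to M$. A step between fractions $\alpha\le\alpha'$ thus has $V_R=\gamma V(\alpha'-\alpha)^2$. By \eqref{eq:phiR}, its height is
\begin{equation}\label{eq:parabola}
\max_{\alpha\le v\le\alpha'}\bigl\{e(v)-\tfrac12(1-\gamma)V(v-\alpha)(\alpha'-v)\bigr\}.
\end{equation}
Any path between the two constant allocations has a step with $\alpha\le1/2\le\alpha'$ and $\alpha'-\alpha\le B/m$. Taking $v=1/2$, its height is at least
\[
H'=\{1-(1-\gamma)B^2/m^2\}V/8.
\]
When $m-B$ is even this value is attained. Change single labels until $(m-B)/2$ of them equal 1, change $B$ more at once, and finish with single changes. From any other allocation, single changes lead to a nearest constant allocation without exceeding the initial energy, by \eqref{eq:parabola}. So the depth is $H'$, which proves (b).

In (a), every path between the constant allocations visits $\alpha=1/2$, where the energy is $V/8$. No step is higher than $V/8$. This proves (a).

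For (c), Lemma \ref{lem:bulk}(b) and \eqref{eq:positive} give $V_R\ge\gamma'V(\alpha'-\alpha)^2$ for every block. The crossing argument, with $\gamma'$ in place of $\gamma$ and $B=m$, gives $H_\cB\ge\gamma'V/8$. Take $\gamma_\delta=\gamma'/16$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:local}]
Take $\cS$, $u$ and $\bar H=H_*+\err$ from \eqref{eq:cut}, for the scheme that defines $H_*$. Note that $u\le CT$, so $\zeta$ is negligible compared with $e^{-u}$. Using the block of all outliers in \eqref{eq:cut} gives
\[
\sum_z\min\{\bar\pi(z,\cS),\bar\pi(z,\cS^c)\}\le K^{2m}e^{-u}.
\]
Put $\mathcal L(z)=\log\{\bar\pi(z,\cS)/\bar\pi(z,\cS^c)\}$, and take $R=[N]$. One step changes $W$ by at most $2\varepsilon T/\sqrt N=2\varepsilon\sqrt\lambda$. By \eqref{eq:exact} and \eqref{eq:Fhess}, it changes each log ratio $\log\{\bar\pi(z,c)/\bar\pi(z,c')\}$ by at most $v:=C_0\varepsilon\lambda$. The same bound therefore holds for $\mathcal L$. The step changes $\mar_{[N]}$ by at most $2\varepsilon T<\kappa N/4$.

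Define
\[
\mathcal N=\{c\in\cS,\ \mathcal L\le v\}\cup\{c\notin\cS,\ \mathcal L\ge-v\}\cup\{\mar_{[N]}<\kappa N/4\}.
\]
Each of the first two sets has $\bar\pi$-mass at most $e^vK^{2m}e^{-u}$. By Lemma \ref{lem:trunc}(b), $\pi^+(\mathcal N)\le3e^vK^{2m}e^{-u}$.

Let $\mathcal N^+=\mathcal N\cap\{\mar_{[N]}>0\}$. If the chain avoids $\mathcal N^+$ at times $0,\dots,t$, then by induction its margin stays positive and $1_\cS$ stays constant. By invariance, the law of the labels at any time is at most $\pi/\pi(\mar_{[N]}>0)$. So at each time the chain is in $\mathcal N^+$ with probability at most $\pi^+(\mathcal N)$, and
\[
\mathbb P\{1_\cS(c^{(0)})\ne1_\cS(c^{(t)})\}\le3(t+1)e^vK^{2m}e^{-u}.
\]
On the other hand, $\Var_{\pi^+}(1_\cS)\ge e^{\bar H-u}/4$. For any random variables $F,F'$, linear regression gives $1-\Cor(F,F')^2\le\mathbb E(F-F')^2/\Var(F)$. Hence $\rho(t)^2\ge1/2$ whenever $t+1\le e^{\bar H-v}/(24K^{2m})$. Since $\tau\ge1$, the result follows for small $\xi$ and $\varepsilon$.
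\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:drag}]
Let $\Xi_{\theta\theta'}(z,z')$ be the product of the couplings in Step 2, restricted to the event that Step 3 does not reject. The flow from $(z,c)$ to $(z',c')$ through accepted proposals is
\[
\int\min\{\Pi(\theta,c)\hat w_{c'},\ \Pi(\theta',c')\hat w_c\}\,\Xi_{\theta\theta'}(z,z')\,d\theta.
\]
The map $\theta\mapsto\theta'$ is a translation that the reverse move inverts, and $\Xi_{\theta\theta'}(z,z')=\Xi_{\theta'\theta}(z',z)$. The flow is therefore symmetric, which proves reversibility.

Now consider the same move with $\bar\pi$ in place of $\Pi$. By \eqref{eq:hess}, the function $h\cdot u_c-U(h)$ has a unique maximizer $\hat h_c$, and
\[
|\hat h_c|\le C+C_0\sqrt\lambda\le r\sqrt N/4,\qquad|\hat h_c-\hat h_{c'}|\le C_0\sqrt\lambda.
\]
In particular $|\hat\theta_c-\hat\theta_{c'}|\le C_0T/N$. By \eqref{eq:lip} and Lemma \ref{lem:bulk}(a), the expected size relabeled in Step 2, given $\theta,c,c'$, is at most $C_0T$. For $C_1\ge2C_0$, the total mass of $\Xi_{\theta\theta'}$ is thus at least $1/2$.

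The two-sided Hessian bounds show that, on $|h-\hat h_c|\le1$, the joint density of $(h,c)$ is within a constant factor of $\bar\pi(c)$. Hence $\hat w_c$ is also within a constant factor of $\bar\pi(c)$. Integrating over that unit ball, the total flow from $c$ to $c'$ is at least $\bar\pi(c)\bar\pi(c')/C$.

Let $\mathcal D$ be the Dirichlet form of the move, and put $\bar g=\mathbb E_{\bar\pi}[g\,|\,c]$. With norms in $L^2(\bar\pi)$,
\[
\Var(\bar g)\le C\,\mathcal D(\bar g)\le C\{2\mathcal D(g)+4\|g-\bar g\|^2\}.
\]
By Lemma \ref{lem:poincare}, $\|g-\bar g\|^2\le C_0\bar\cE(g)$ for the single-site scheme. Therefore $\Var(g)\le C\{\mathcal D(g)+\bar\cE(g)\}$, and $\bar\rho(t)\le e^{-t/C}$.

It remains to pass to the true sampler. By Lemma \ref{lem:trunc}(b), the draws of $\theta$ in Step 1 under $\Pi$ and $\bar\pi$ can be coupled to agree, except with average probability $C\zeta$. By Lemma \ref{lem:trunc}(a), $\theta\in\Theta_{r/2}$ except with probability $C\zeta$. In that case $\theta'\in\Theta_r$, and the two acceptance probabilities coincide. The coupling in Lemma \ref{lem:trunc}(c) thus applies with one more clock, and gives $\tau\le C$.
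\end{proof}

\end{document}
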